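# The Succinctness of Cumulative Counting in CTL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Counting CTL, due to Laroussinie, Meyer and Petonnet, constrains how often formulas hold along a path. Its counters either restart at each modality or, in the cumulative semantics, keep running. We exhibit cumulative formulas of length $O(n)$, with five counters and binary constants, whose equivalents have length $2^{\Omega(n^2)}$ in every logic of state formulas built from existential and universal path modalities, whatever path properties these modalities test. This covers CTL\*, PDL and all variants of Counting CTL with restarting counters. The bound is attained by modalities given by automata and, for a fragment containing our formulas, by Counting CTL with Boolean constraints.

For DAG-size, we lower the cost of translating the subtraction-free counting logics into CTL from $2^{O(n^2)}$ to $2^{O(n)}$. We also show that coefficients, Boolean constraints, the cumulative semantics and explicit variables, added in this order, each yield a gap of $2^{\Theta(n)}$.

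## 1. Introduction

Many quantitative extensions of the temporal logics used in model checking can be translated back into the logics they extend. Their benefit lies in shorter specifications, and it is measured by lower bounds on the size of translations.

Laroussinie, Meyer and Petonnet [LMP13] introduced a family of such extensions of CTL. A typical formula is
$$\mathsf{AG}(\mathtt{request}\Rightarrow \mathsf{EF}_{[\sharp\mathtt{retry}\le 3]}\,\mathtt{grant}).$$
In their main semantics, counting restarts at each modality, and the formula says that every request can be granted with at most three further retries. In their *cumulative* semantics, three is a budget for the whole execution. They translate the subtraction-free logics into CTL with DAG-size $2^{O(n^2)}$, and prove exponential lower bounds against CTL. They leave open how the fragments compare with one another and with other logics.

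Our main result concerns the cost of eliminating the cumulative semantics. A direct translation copies each subformula once per counter value. With $2^{\Theta(n)}$ values and $n$ nested modalities, this gives length $2^{\Theta(n^2)}$. We prove that no choice of path modalities does better (Theorem 4.1). The modalities may have any arity, may test non-regular or even undecidable properties of a path, and cost one symbol each. The cost is exactly $2^{\Theta(n^2)}$ when modalities are given by automata (Corollary 4.5).

When subformulas are shared, the quadratic exponent can be removed: DAG-size $2^{O(n)}$ suffices for a translation into CTL (Proposition 3.1). This full cost is already incurred by each single step down the chain
$$\mathsf{CCTL}_1,\quad \mathsf{CCTL},\quad \mathsf{CCTL}_\wedge,\quad \mathsf{CCTL}^c,\quad \mathsf{CCTL}^V, \tag{1}$$
whose members are recalled in Section 2 (Corollary 5.5).

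The closest earlier bounds concern fixed target logics. In [LST03], timing constraints and clocks are studied over discrete time, and an exponential gap to CTL is proved. In [Wil99] and [AI03], the gap between CTL$^+$ and CTL is shown to be exponential, and then factorial. Related gaps for hybrid logics appear in [Web07, KWLS09]. In [JK24], a doubly exponential gap is established with basic modal logic as the target. In [BKS24, Pfa26], adding bi-implication is shown to shorten modal and CTL formulas exponentially, so a bound for one set of operators need not survive an extension of that set. In [AHK+10], CTL modalities are parameterized by arbitrary language classes. We know of no earlier superexponential length bound that holds for arbitrary path modalities.

Several ingredients of our proofs are classical. We give a state all its harmless successors, much as the duplicator keeps all successors in formula-size games [AI03, HV19]. We cut syntax trees into balanced parts, following the idea of [Spi71], and count the information crossing the cuts, in the spirit of [Nec66]. The new step is Lemma 4.3, which shows that a measure of what a part of a formula can detect is essentially squared from one level of the model to the next.

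Section 2 fixes the definitions and Section 3 gives the translations. Sections 4 and 5 contain the lower bounds on length and on DAG-size.

## 2. Definitions

### 2.1. Models

A *Kripke structure* is a finite directed graph whose states are labelled by sets of propositions and have at least one successor each. A *run* is an infinite path. A *sink* is a state whose only successor is itself, and a $T$-sink is a sink labelled only by $T$. Two formulas are *equivalent* if they hold at the same states of every Kripke structure. We write $[r]=\{1,\dots,r\}$.

### 2.2. Counting logics

We recall the logics of [LMP13]. An *atomic constraint* has the form $\sum_i\alpha_i\cdot\sharp\chi_i\sim k$, where the $\chi_i$ are formulas, $\alpha_i,k\in\mathbb N$, and $\sim$ is one of $<,\le,=,\ge,>$.

**Definition 2.1.** The logic $\mathsf{CCTL}$ is built from propositions, Boolean connectives and the modalities $\mathsf E\varphi\mathsf U_{[C]}\psi$ and $\mathsf A\varphi\mathsf U_{[C]}\psi$, with $C$ an atomic constraint. A run satisfies $\varphi\mathsf U_{[C]}\psi$ if there is a position $t$ such that $\psi$ holds at $t$, $\varphi$ holds at all earlier positions, and $C$ is true when $\sharp\chi$ denotes the number of positions before $t$ that satisfy $\chi$.

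The index $\wedge$ allows Boolean combinations of atomic constraints. The index $\pm$ allows negative integers. The index $1$ requires coefficients of absolute value one, although a summand may be repeated. We call all these logics *restarting*.

**Definition 2.2.** Formulas of the *cumulative* logic $\mathsf{CCTL}^c$ are evaluated at a state together with a *history*, that is, a finite path leading to that state and excluding it. The history is initially empty. An until modality appends to it the states it traverses, and $\sharp\chi$ counts the positions of the whole history at which $\chi$ held. An additional operator $\mathsf{Now}$ empties the history.

The formula $\mathsf E\bot\mathsf U_{[C]}\top$ tests $C$ on the current history. We may therefore use constraints as formulas in $\mathsf{CCTL}^c$.

**Definition 2.3.** The logic $\mathsf{CCTL}^V$ has unconstrained untils, binders $z[\psi_z].\varphi$ and atoms $\sum_z\alpha_z z\sim k$. The binder evaluates its *body* $\varphi$ with $z=0$. From then on, $z$ is incremented whenever the run leaves a state satisfying $\psi_z$. Formulas are closed, and each variable is bound only once.

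Each logic in (1) embeds linearly into the next. To restart counters in $\mathsf{CCTL}^c$, put $\mathsf{Now}$ before each modality. To pass to $\mathsf{CCTL}^V$, give each occurrence of $\sharp\chi$ its own variable. Bind it at the nearest enclosing $\mathsf{Now}$, or at the root, with the variables of inner occurrences bound first.

The *length* $|\Phi|$ is the number of symbols in $\Phi$, with integers in binary and each proposition counting as one symbol. The *DAG-size* is the number of nodes and edges of the syntax graph in which equal subformulas are shared. A constraint contributes one edge per summand. For CTL, this is within a constant factor of the number of distinct subformulas, the measure used in [LMP13].

### 2.3. Path modalities

**Definition 2.4.** The formulas of $\mathsf{Path}$ are the propositions and the expressions $\theta=\langle\Lambda\rangle(\psi_1,\dots,\psi_k)$, where the $\psi_j$ are formulas and $\Lambda\subseteq(\{0,1\}^k)^\omega$ is arbitrary. The *$\theta$-trace* of a run is the sequence of truth vectors of $(\psi_1,\dots,\psi_k)$ along it. A state satisfies $\theta$ if some run from it has its $\theta$-trace in $\Lambda$.

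In the syntax tree, $\theta$ is a single node with $k$ children. Boolean connectives are the special case in which $\Lambda$ depends only on the first letter. A universal modality is the negation of an existential one.

Hence a formula of length $m$ in CTL, CTL\*, PDL or any restarting logic, including $\mathsf{CCTL}_{\wedge\pm}$, is equivalent to a $\mathsf{Path}$ formula with at most $2m$ nodes. The same holds for ECTL\* (see [Tho89]), in which $\Lambda$ is given by a Büchi automaton. We label its transitions by Boolean conditions on the operands, and count the automaton in the length.

## 3. Translations

We refine the translation of [LMP13] by recording the value of each constraint instead of the value of each variable.

**Proposition 3.1.** *Every $\mathsf{CCTL}^V$ formula of length $n$ is equivalent to a CTL formula of DAG-size $2^{O(n)}$, and to an ECTL\* formula of length $2^{O(n^2)}$.*

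*Proof.* For an occurrence $\xi$ of a subformula, let $\mathrm{Var}(\xi)$ be the set of variables whose binder has $\xi$ in its body. An atom is *relevant* to $\xi$ if it occurs in $\xi$ or in some $\psi_z$ with $z\in\mathrm{Var}(\xi)$. Given values for these variables, the *signature* assigns to each relevant atom $\sum_z\alpha_z z\sim k$ the number
$$\min\Big(k+1,\sum_{z\in\mathrm{Var}(\xi)}\alpha_z z\Big).$$
The constants occupy at most $n$ bits in total, so there are $2^{O(n)}$ signatures.

A signature for $\xi$ restricts to one for each operand of $\xi$, a newly bound variable having value $0$. It also restricts to one for each $\psi_z$ with $z\in\mathrm{Var}(\xi)$. Indeed, the variables in $\mathrm{Var}(\xi)\setminus\mathrm{Var}(\psi_z)$ occur only in the body of the binder of $z$, and no atom relevant to $\psi_z$ lies there. Incrementing the variables of a set $Z$ turns a signature $\sigma$ into a signature $\sigma+Z\ge\sigma$ that depends only on $\sigma$ and $Z$.

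We define a CTL formula $[\xi]_\sigma$ that holds exactly where $\xi$ holds under values with signature $\sigma$. Atoms become $\top$ or $\bot$, a binder is replaced by its body, and propositions and Boolean connectives are kept. For $\xi=\mathsf Q\varphi\mathsf U\psi$ with $\mathsf Q\in\{\mathsf E,\mathsf A\}$, and $Z\subseteq\mathrm{Var}(\xi)$, put
$$\Delta_Z=\bigwedge_{z\in Z}[\psi_z]_\sigma\wedge\bigwedge_{z\in\mathrm{Var}(\xi)\setminus Z}\neg[\psi_z]_\sigma .$$
Splitting a run at its first change of signature gives
$$[\xi]_\sigma=\mathsf Q\Big([\varphi]_\sigma\wedge\!\!\bigvee_{\sigma+Z=\sigma}\!\!\Delta_Z\Big)\,\mathsf U\,\Big([\psi]_\sigma\vee\Big([\varphi]_\sigma\wedge\!\!\bigvee_{\sigma+Z\ne\sigma}\!\!(\Delta_Z\wedge\mathsf{QX}[\xi]_{\sigma+Z})\Big)\Big).$$
List the occurrences in postorder, with each $\psi_z$ before the body of its binder. Every reference above is to an earlier occurrence, or to the same occurrence with a larger signature. The definition is therefore well founded. Each of the $2^{O(n)}$ pairs $(\xi,\sigma)$ contributes $2^{O(n)}$ to the DAG-size.

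In ECTL\*, we translate the until by one modality. Its operands are $[\varphi]_\tau$, $[\psi]_\tau$ and $[\psi_z]_\tau$ for all $\tau$ and all $z\in\mathrm{Var}(\xi)$. A deterministic automaton of size $2^{O(n)}$ tracks the signature until the until formula is fulfilled or violated. For $\mathsf Q=\mathsf A$, we negate the modality stating that it is never fulfilled. Each of the at most $n$ occurrences multiplies the maximal length obtained so far by $2^{O(n)}$. ∎

Call a $\mathsf{CCTL}^c$ formula *simple* if it has no $\mathsf{Now}$ and no universal until, and if its counted formulas and the left operands of its untils are propositional. Negation is unrestricted.

**Proposition 3.2.** *Every simple formula of length $n$ is equivalent to a $\mathsf{CCTL}_\wedge$ formula of length $2^{O(n^2)}$.*

*Proof.* Let $\Sigma_j\sim_j k_j$ be its atomic constraints. A signature now lists the values $\min(k_j+1,\Sigma_j)$ on the history. Put
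$$[\mathsf E\varphi\mathsf U_{[C]}\psi]_\sigma=\bigvee_{\tau\ge\sigma,\ \tau\text{ satisfies }C}\mathsf E\varphi\mathsf U_{[C_{\sigma,\tau}]}[\psi]_\tau .$$
Here $C_{\sigma,\tau}$ requires $\Sigma_j=\tau_j-\sigma_j$ when $\tau_j\le k_j$, and $\Sigma_j\ge\tau_j-\sigma_j$ otherwise. It holds on exactly the paths that turn $\sigma$ into $\tau$. Each nesting level multiplies the length by $2^{O(n)}$. ∎

## 4. Lower bound on length

**Theorem 4.1.** *There are simple $\mathsf{CCTL}^c$ formulas $\Phi_n$ of length $O(n)$ such that, for $n\ge30$, every equivalent $\mathsf{Path}$ formula has at least $2^{n^2}$ nodes. The only nontrivial constraints in $\Phi_n$ are five equalities $\sharp P_k=K$, with $K$ in binary.*

An occurrence of a subformula can be consulted at every depth of a model. Counting occurrences by their modal depth therefore does not suffice. We bound instead what each part of the syntax tree can detect, whatever values it receives from the rest of the formula.

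### 4.1. The formulas and their models

Set
$$R=2^n,\qquad L=R^{19},\qquad G=(\mathbb Z/L\mathbb Z)^5,\qquad r=R^7L^2,\qquad K=(n+2)L .$$
Note that $r^2/|G|=R^{-5}$. Over the propositions $H,T,P_1,\dots,P_5$, write $D(\varphi)=\mathsf E(\neg H)\mathsf U(H\wedge\varphi)$ and define
$$\varphi_0=\mathsf{EF}\Big(T\wedge\bigwedge_{k=1}^5\sharp P_k=K\Big),\qquad \varphi_{i+1}=\neg\,\mathsf E H\,\mathsf U\big(\neg H\wedge D(\varphi_i)\big),\qquad \Phi_n=D(\varphi_{n+1}).$$
The formula $\Phi_n$ is simple. Its length is $O(n)$, since $K$ has $O(n)$ bits.

We use one Kripke structure, made of *hubs* and *lanes* of levels $0,\dots,n+1$. The hubs are the states labelled $H$, and they carry no other label.

- There is a level-$0$ hub $h_F$ for each $F\subseteq G$. It has an edge to an unlabelled sink. For each $v\in\{0,\dots,K\}^5$ with $v\bmod L\in F$, it also has a branch of $K$ states leading to a $T$-sink. Exactly $K-v_k$ states of this branch carry $P_k$.
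- There is a level-$i$ lane $(\alpha,h)$ for each $\alpha\in G$ and each level-$i$ hub $h$. It is a path of $L$ states leading to $h$. Its $t$-th state carries the $P_k$ with $t\le\alpha_k$, where $0\le\alpha_k<L$.
- There is a level-$(i+1)$ hub for each nonempty set of level-$i$ lanes. Its successors are the first states of these lanes. We identify the hub with this set, and a lane with its first state.

To each hub and lane we associate a subset of $G$:
$$W(h_F)=F,\qquad W(\alpha,h)=W(h)-\alpha,\qquad W(h)=G\setminus\bigcup_{e\in h}W(e)\quad\text{above level }0 .$$

Consider a history from the start of a level-$(n+1)$ lane to a level-$i$ hub $h$. Its five counts are at most $K$. By induction on $i$, the formula $\varphi_i$ holds at $h$ with this history iff the count vector modulo $L$ belongs to $W(h)$. Consequently,
$$\text{a level-}(n+1)\text{ lane }(\alpha,h)\text{ satisfies }\Phi_n\iff\alpha\in W(h). \tag{2}$$

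At every level, each subset of $G$ equals $W(e)$ for some lane $e$. This is clear at level $0$. If it holds at level $i$, then
$$B(F)=\{e\text{ of level }i: W(e)\cap F=\emptyset\}$$
is a level-$(i+1)$ hub with $W(B(F))=F$, so it holds at level $i+1$.

### 4.2. Samples

Fix a $\mathsf{Path}$ formula $\Psi$. In this section, *nodes* are those of its syntax tree.

A *sample* of level $i$ is a triple $(x,S,e)$, where $e$ is a level-$i$ lane, $x\in W(e)\subseteq S\subseteq G$ and $|S|\le r$. A non-atomic node $\theta$ *detects* this sample if some $\theta$-trace from $e$ is not a $\theta$-trace from any level-$i$ lane $e'$ with $W(e')\subseteq S\setminus\{x\}$. A set of nodes detects the sample if one of its non-atomic members does.

We define a distribution $\nu_i$ on level-$i$ samples for each $i\le n$. For $\nu_0$, choose $x$ uniformly and take $(x,\{x\},(0,h_{\{x\}}))$. For $\nu_{i+1}$, draw independently:

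- samples $\omega_a=(x_a,S_a,e_a)$ from $\nu_i$, for $a\in[r]$;
- a uniform $\alpha\in G$;
- a uniform pair $(a^*,I)$ with $a^*\in[r]$ and $I\subseteq[r]\setminus\{a^*\}$.

Let $F=\{x_1,\dots,x_r\}$. Call $a$ *clean* if $x_c\notin S_a$ for all $c\ne a$. For $I'\subseteq[r]$, consider the hub
$$h(I')=B(F)\cup\{e_a:a\in I'\text{ is clean}\}.$$
A clean index satisfies $S_a\cap F=\{x_a\}$. Hence
$$W(h(I'))=F\setminus\{x_a:a\in I'\text{ is clean}\}. \tag{3}$$
The output of $\nu_{i+1}$ is
$$\big(x_{a^*}-\alpha,\ F-\alpha,\ (\alpha,h(I))\big).$$
This is a sample, because $x_a\ne x_{a^*}$ for every clean $a\in I$. Under every $\nu_i$, the first component is uniform on $G$.

For a set $X$ of nodes, let $p_i^X(x)$ be the probability that $X$ detects a $\nu_i$-sample, given that its first component is $x$. Put
$$\|X\|_i=\Big(\frac1{|G|}\sum_{x\in G}p_i^X(x)^2\Big)^{1/2}.$$
The union bound and the triangle inequality give $\|X\cup X'\|_i\le\|X\|_i+\|X'\|_i$.

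### 4.3. From one level to the next

We need a fact about colourings of the subsets of a finite set $V$. Say that $a\in V\setminus I$ is *blocked for $I$* if, for some $c\in I\cup\{a\}$, no subset with the colour of $I$ contains both $a$ and $c$.

**Lemma 4.2.** *Let $b\ge1$ be an integer. Suppose that $|V|<2^b$ and that there are at most $2^b$ colours. For a uniform $I\subseteq V$, the expected number of blocked elements is at most $73b^2$.*

*Proof.* Let $t=3b$. For each colour class, form the graph on $V$ whose edges are the sets $\{a,c\}$ contained in no member of the class. Loops are allowed. Call $I$ *atypical* if its class has probability less than $2^{-t}$, or if $I$ contains a vertex with more than $t$ neighbours in the graph of its class.

A member of a class that contains a vertex avoids all its neighbours. A union bound over classes and vertices thus shows that $I$ is atypical with probability at most $(|V|+1)2^{b-t}\le2^{-b}$. Atypical sets contribute at most $1$ to the expectation.

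Let $I$ be typical. If its graph has $k$ disjoint edges, then its class has probability at most $(3/4)^k$, so $k\le3t$. The endpoints of a maximal family of disjoint edges form a vertex cover $C$ with $|C|\le6t$. A blocked element belongs to $C$ or is a neighbour of a vertex of $C\cap I$. There are at most $6t(t+1)\le72b^2$ such elements. ∎

**Lemma 4.3.** *Let $i<n$. Let $X\subseteq Y$ and $J$ be sets of nodes such that $|J|\le2R$ and every child of a node of $Y$ belongs to $X\cup J$. Then*
$$\|Y\|_{i+1}\le4\|X\|_i^2+69R^{-5/2}.$$

*Proof.* In the experiment defining $\nu_{i+1}$, first fix $\omega_1,\dots,\omega_r$ and $\alpha$. Let $V$ be the set of clean indices $a$ such that $X$ does not detect $\omega_a$.

The *stem* of $I'\subseteq[r]$ consists of the $L$ states of the lane $(\alpha,h(I'))$ followed by the hub $h(I')$. Colour $I'$ by the truth values of the nodes of $J$ on its stem. There are at most $2^b$ colours, where $b=4RL$, and $r<2^b$.

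*Claim 1. If $I'$ and $I''$ have the same colour and agree outside $V$, then every node of $X\cup J$ has the same values on their two stems.*

For nodes of $J$, this is the definition of the colour. For nodes of $X$, we use induction on height. Propositions agree because both lanes use $\alpha$.

Let $\theta\in X$ be non-atomic and let $a\in V$. Every $\theta$-trace from $e_a$ is also a $\theta$-trace from some $e'$ with $W(e')\subseteq S_a\setminus\{x_a\}$. Since $a$ is clean, $e'\in B(F)$. The lanes $e_a$ with $a\in V$ therefore add no trace, and the successors of $h(I')$ and of $h(I'')$ provide the same set of $\theta$-traces. The children of $\theta$ agree on the two stems. Hence corresponding states of the stems have the same $\theta$-traces, which proves the claim.

Now fix $I\setminus V$ as well, and give each $U\subseteq V$ the colour of $U\cup(I\setminus V)$.

*Claim 2. If $a^*\in V$ is not blocked for $I\cap V$, then $Y$ does not detect the output.*

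Take a non-atomic $\theta\in Y$ and a run from $(\alpha,h(I))$. After the stem, the run enters a lane $e$. Either $e=e_c$ for some $c\in I\cap V$, or $e\in h(I\setminus V)$, in which case we put $c=a^*$.

Since $a^*$ is not blocked, some $I'$ has the colour of $I$, agrees with it outside $V$, and contains $a^*$ and $c$. Then $e\in h(I')$, so we may replace the stem of the run by that of $I'$. By Claim 1, this preserves its $\theta$-trace. By (3),
$$W(\alpha,h(I'))\subseteq(F-\alpha)\setminus\{x_{a^*}-\alpha\}.$$
This proves the claim.

We turn to the probabilities. The pair $(a^*,I)$ is distributed as a uniform index and an independent uniform subset of $[r]$, conditioned on the event $a^*\notin I$ of probability $1/2$. By Lemma 4.2, the probability that $a^*$ belongs to $V$ and is blocked is at most $146b^2/r=2336R^{-5}$. Over the whole experiment, $a^*$ fails to be clean with probability at most $r^2/|G|=R^{-5}$.

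Let $\mathcal D$ be the event that $Y$ detects the output. Claim 2 gives
$$\Pr[\mathcal D\text{ and }X\text{ does not detect }\omega_{a^*}]\le2337R^{-5}.$$
Write $p=p_i^X$. The output depends on $\omega_{a^*}$ only through $x_{a^*}$. Condition on all the random choices except $S_{a^*}$ and $e_{a^*}$. This determines whether $\mathcal D$ occurs, while $X$ fails to detect $\omega_{a^*}$ with probability $1-p(x_{a^*})$. Therefore
$$\Pr[\mathcal D\text{ and }p(x_{a^*})\le1/2]\le4674R^{-5}.$$

Let $g(y)$ be the probability of this last event, given that $x_{a^*}-\alpha=y$. Since $0\le g\le1$, its root mean square is at most $(4674R^{-5})^{1/2}\le69R^{-5/2}$. The variable $x_{a^*}-\alpha$ is independent of $x_{a^*}$. By Markov's inequality,
$$p_{i+1}^Y(y)\le\Pr[p(x_{a^*})>1/2]+g(y)\le4\|X\|_i^2+g(y).$$
Taking root mean squares proves the lemma. ∎

### 4.4. Decomposing the syntax tree

An *input* of a set of nodes is a node outside the set whose parent belongs to it. A *piece* is a set of nodes with at most one input. It need not be connected.

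**Lemma 4.4.** *Let $m\ge1$ be an integer and $Y$ a piece with fewer than $Rm$ nodes. There is a set $J$ of at most $2R$ nodes, containing the input of $Y$ if there is one, such that $Y\setminus J$ is a union of at most $4R$ pieces with fewer than $m$ nodes each.*

*Proof.* In the forest induced by $Y$, repeatedly mark a lowest node whose remaining subtree has at least $m$ nodes, and discard that subtree. This marks at most $R-1$ nodes. Also mark the parent of the input of $Y$, if any. Then close the marked set under lowest common ancestors within each tree of the original forest. This leaves at most $2R-1$ marks. Let $J$ consist of the marked nodes and the input.

By the marking procedure, every connected component of $Y\setminus J$ has fewer than $m$ nodes, and all its inputs are marked. A component cannot have two inputs, since their lowest common ancestor would be a marked node inside it. Thus at most $2R-1$ components have an input, and each of them is a piece.

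Group the other components, merging two groups whenever their total size is less than $m$. At the end, any two groups contain at least $m$ nodes together, so there are fewer than $2R$ groups. Each is a piece without input. ∎

*Proof of Theorem 4.1.* Let $\varepsilon=1/(128R^2)$. We show by induction on $i\le n$ that every piece $Y$ with fewer than $R^i$ nodes satisfies $\|Y\|_i\le\varepsilon$. For $i=0$, the piece is empty.

Let $Y$ have fewer than $R^{i+1}$ nodes. Apply Lemma 4.4 with $m=R^i$ and put $X=Y\setminus J$. By induction, $\|X\|_i\le4R\varepsilon$. Lemma 4.3 yields
$$\|Y\|_{i+1}\le64R^2\varepsilon^2+69R^{-5/2}=\varepsilon/2+69R^{-5/2}\le\varepsilon,$$
because $\sqrt R\ge2^{15}>69\cdot256$.

Suppose that $\Psi$ has fewer than $R^n=2^{n^2}$ nodes. Its whole syntax tree is a piece, and $\varepsilon<1$. Hence some level-$n$ sample $(x,S,e)$ is detected by no node.

Consider the level-$(n+1)$ hubs $h=B(\{x\})$ and $h'=h\cup\{e\}$. For every non-atomic $\theta$, each $\theta$-trace from $e$ is also a $\theta$-trace from a lane of $h$. By induction on height, every node has the same values at $h$ and $h'$, and at corresponding states of the lanes $(x,h)$ and $(x,h')$. Thus $\Psi$ does not distinguish these two lanes.

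However, $W(h)=\{x\}$ and $W(h')=\emptyset$. By (2), $\Phi_n$ distinguishes them. So $\Psi$ is not equivalent to $\Phi_n$. ∎

Together with Propositions 3.1 and 3.2, this gives:

**Corollary 4.5.** *For formulas of length at most $n$, the worst-case length of a shortest translation is $2^{\Theta(n^2)}$ from $\mathsf{CCTL}^c$ or $\mathsf{CCTL}^V$ into ECTL\*, and from simple $\mathsf{CCTL}^c$ into $\mathsf{CCTL}_\wedge$.*

## 5. Lower bounds on DAG-size

We now separate the consecutive logics of (1). Throughout, $N=2^n$ with $n\ge1$, and the separating formulas have length $O(n)$.

### 5.1. Coefficients

**Proposition 5.1.** *Every $\mathsf{CCTL}_{\pm1}$ formula equivalent to $\mathsf{EF}_{[\sharp P+N\cdot\sharp Q=N^2]}T$ has DAG-size at least $\sqrt{N/3}$.*

*Proof.* For each $Z\subseteq\{0,\dots,N^2-1\}$, take an unlabelled state $b_Z$ with an edge to an unlabelled sink. For each $j\in Z$, give it a branch of $N^2-j$ states labelled $P$, leading to a $T$-sink. For each $j<N^2$, add an entry path of $N$ states leading to $b_Z$, with $j\bmod N$ occurrences of $P$ and $\lfloor j/N\rfloor$ occurrences of $Q$, placed independently of $Z$. Its first state satisfies the formula iff $j\in Z$.

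Let $\Psi$ have DAG-size $s$. Along any part of an entry path, the sum in each of its constraints lies in $[-sN,sN]$. For an until subformula $\theta$ and an integer $u$ in this range, let $\theta_u$ be $\theta$ with its constant decreased by $u$. There are at most $3s^2N$ such formulas. If $3s^2N<N^2$, then two distinct states $b_Z$ and $b_{Z'}$ agree on all of them.

An until evaluated on an entry path is either settled within that path, or has the value of some $\theta_u$ at its end. The values of the operands on the path determine which case occurs, and determine $u$. By induction, all subformulas of $\Psi$ agree on corresponding entry paths of $b_Z$ and $b_{Z'}$. Since $Z\ne Z'$, the formula $\Psi$ is not equivalent to the given one. ∎

### 5.2. Boolean constraints

The next proof compares two families of states at increasing depth, a method that goes back to [EH86].

**Proposition 5.2.** *Every $\mathsf{CCTL}$ formula equivalent to the $\mathsf{CCTL}_{\wedge1}$ formula*
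$$\mathsf{EF}_{[\bigwedge_{j\le n}(\sharp P_j=0\ \vee\ \sharp\neg P_j=0)]}T$$
*has at least $2^n/3$ distinct until subformulas.*

*Proof.* Call a subset $c$ of $\{P_1,\dots,P_n\}$ a *colour*. Layer $t\in\mathbb N$ contains, for each $c$, two states $(t,c,+)$ and $(t,c,-)$ labelled $c$. The successors of $(t+1,c,+)$ are all states of layer $t$. Those of $(t+1,c,-)$ are all of them except $(t,c,+)$. The state $(0,c,+)$ leads to a $T$-sink, and $(0,c,-)$ to an unlabelled sink. Only finitely many states are reachable from each state. The formula holds at every $(t,c,+)$ and at no $(t,c,-)$.

Let $\Psi$ be equivalent to it. For each $c$, choose a minimal subformula of $\Psi$ that distinguishes $(t,c,+)$ from $(t,c,-)$ for infinitely many $t$. It is an until formula. It suffices to show that no until $\theta$ is chosen for four colours.

Suppose otherwise, and let $k$ be the constant of $\theta$. Its path formula is monitored by a deterministic automaton with states $0,\dots,k+1$, recording the truncated sum, and two absorbing states, *fulfilled* and *violated*. This automaton changes state at most $k+2$ times on a run. Call a run a *witness* if it satisfies the path formula when $\theta$ is existential, or falsifies it when $\theta$ is universal.

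By minimality, there is $t_0$ such that the operands and counted formulas of $\theta$ agree on $(t,c,+)$ and $(t,c,-)$ for all $t\ge t_0$ and all four colours. Suppose that $\theta$ distinguishes these two states, with $t>t_0$. Then there is a witness from the first and none from the second. Every witness from $(t,c,+)$ has colour $c$ down to layer $t_0$. Otherwise, changing the signs of its initial $c$-coloured stretch to $-$ would give a witness from $(t,c,-)$.

Choose such a witness for each of the four colours, starting above layer $t_0+4(k+2)+1$. At some layer $u>t_0$, below all four starting layers, none of them changes the automaton state. If one of them is in an absorbing state there, replace its layer-$u$ state by that of another witness. Otherwise, two of them have sums in the same one of the three cases $<k$, $=k$, $>k$, and we make this replacement between those two.

The result is a run with the same sequence of automaton states. It is a witness with the wrong colour at layer $u$, a contradiction. ∎

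### 5.3. Cumulative semantics and variables

Both remaining proofs keep one witness per subformula and delete an unused edge, as in selective filtration for modal logic.

**Proposition 5.3.** *Every $\mathsf{Path}$ formula equivalent to the cumulative formula $\mathsf{AG}(M\Rightarrow\mathsf{EF}_{[\sharp P=N]}T)$ has at least $N/2$ distinct subformulas.*

*Proof.* Take a path $p_N\to\dots\to p_1$ of states labelled $P$. Give $p_1$ successors $m_1,\dots,m_N$, labelled $M$. For all $i,j\in[N]$, give $m_i$ an edge to a separate branch of $N-j$ states labelled $P$, followed by a $T$-sink. The formula holds at every $p_j$. Deleting the edge $(i,j)$ makes it false at $p_j$.

Let $\Psi$ have $s$ distinct subformulas. For each non-atomic one and each state $p_j$ or $m_i$ satisfying it, fix a witnessing run. These runs use at most $2Ns$ of the $N^2$ edges $(i,j)$. If $s<N/2$, delete an unused edge. By induction, no subformula changes its value at any state: the chosen witnesses remain, and no new run appears. So $\Psi$ is not equivalent to the given formula. ∎

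**Proposition 5.4.** *Every $\mathsf{CCTL}^c$ formula equivalent to*
$$z[P].\mathsf{AG}\big(M\Rightarrow y[Q].\mathsf{EF}(T\wedge z=N\wedge y=N)\big)$$
*has at least $N/3$ distinct subformulas.*

*Proof.* Take an initial path of $N$ states labelled $P$ and then $N$ states labelled $\{Q,M\}$, leading to an unlabelled state $b$. For all $i,j\in[N]$, give $b$ a branch with $N-i$ occurrences of $P$ and $N-j$ occurrences of $Q$, followed by a $T$-sink. The formula holds at all $P$-states of the initial path. Deleting the branch $(i,j)$ makes it false at the $i$-th last of them.

Let $\Psi$ have $s$ distinct subformulas. There are $2N+1$ possible histories at $b$. For each of them, reserve one branch witnessing each true existential until, and one refuting each false universal until. If $s<N/3$, some branch is not reserved. Delete it.

We show by induction that every subformula keeps its value at every remaining state and history. Only untils need an argument. Within a branch, the runs are unchanged. At $b$, the reserved branches preserve the value. On the initial path, an until is either settled before $b$ or has its value at $b$ under the extended history. So $\Psi$ is not equivalent to the given formula. ∎

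CTL embeds into each logic of (1) with a linear increase in DAG-size. Propositions 3.1 and 5.1–5.4 therefore give:

**Corollary 5.5.** *Translating formulas of length at most $n$ from any logic of (1) into an earlier one requires DAG-size $2^{\Theta(n)}$ in the worst case.*

## 6. Conclusion

The worst-case costs obtained for formulas of length $n$ are summarized below.

| Source | Target | Measure | Cost |
|---|---|---|---|
| simple $\mathsf{CCTL}^c$ | $\mathsf{Path}$, hence CTL\*, PDL, $\mathsf{CCTL}_{\wedge\pm}$ | length | $2^{\Omega(n^2)}$ |
| $\mathsf{CCTL}^c$, $\mathsf{CCTL}^V$ | ECTL\* | length | $2^{\Theta(n^2)}$ |
| simple $\mathsf{CCTL}^c$ | $\mathsf{CCTL}_\wedge$ | length | $2^{\Theta(n^2)}$ |
| a logic of (1) | an earlier one | DAG-size | $2^{\Theta(n)}$ |

Two questions remain open. The first is whether $\mathsf{CCTL}$ is exponentially more succinct than $\mathsf{CCTL}_{\wedge1}$, that is, whether coefficients still help once Boolean constraints are available. The second is whether Proposition 3.2 extends to all cumulative formulas.
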